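# Hybrid Split and Federated Learning with Exact Gradients: Optimal Scheduling and a Sharp Local-Step Threshold

Claude

*Autonomous unpublished manuscript*

***Abstract*—** In hybrid split and federated learning (HSFL), a base station (BS) selects $K\ge2$ of $N$ users (UEs), lets some train in parallel and the others in a chain, and averages all $K$ models, including those from the middle of the chain. HSFL was introduced as a compromise between federated learning (FL) and split learning (SL). We ask when it converges at a better order than both. We assume equally weighted UEs, $\tau\ge2$ exact local gradient steps, bounded learning rates, and smooth losses with Lipschitz Hessians and bounded gradient dissimilarity. The whole model moves along the chain, as in the recursion that defines HSFL. Under the best schedule, FL and SL need $\Theta(\epsilon^{-3})$ rounds in the worst case to reach gradient norm $\epsilon$. HSFL needs $\Theta(\epsilon^{-5/2})$ rounds if
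$$\tau\le\tau^*=\frac{6K(N-1)}{(K-1)(2N-K)},$$
and $\Theta(\epsilon^{-3})$ otherwise. The threshold always lies in $(3,6]$. For strongly convex losses with a large enough condition number, and learning rates up to the inverse smoothness constant, the same threshold separates distances $\Theta(T^{-2})$ and $\Theta(T^{-1})$ to the optimum after $T$ rounds. The upper bounds use a fixed periodic schedule. The lower bounds hold even for schedules chosen with full knowledge of the losses.

***Index Terms*—** Federated learning (FL), split learning (SL), user (UE) selection, client drift, lower bounds.

## I. INTRODUCTION

Aerial and other wireless UEs often collect data that is too large or too sensitive to upload. Distributed learning lets them train a common model while keeping the data local. Each communication round consumes bandwidth and energy, so the number of rounds is a basic measure of cost.

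In FL [2], the selected UEs train in parallel and the BS averages their models. In SL [3], they train one after another. Liu, Deng and Mahmoodi [1] combined the two in HSFL, whose aggregation rule averages every intermediate model of the split chain with the federated models. Their experiments place its accuracy between those of FL and SL, improving with the number of split UEs.

The known guarantees for FL [4] and sequential training [5] have the same exponents. With exact gradients and heterogeneous data, they give $O(\epsilon^{-3})$ rounds for non-convex losses and distance $\tilde O(1/T)$ for strongly convex ones. The lower bounds in [5] concern convex losses, random orders and a constant learning rate, and that paper lists non-convex lower bounds as missing. Split federated learning with stochastic gradients is analyzed in [6].

The order in which UEs are served also matters. Reversed orders [7] and gradient balancing [8] can improve on random reshuffling, and [7], [9] give lower bounds for arbitrary permutations at a constant learning rate. The leading bias terms of parallel and sequential training have been computed [10], [11]. Such terms can be removed by extrapolation [10], or by combining reversed orders with momentum [12] or extragradient steps [13]. Control variates [14] give still faster rates by storing extra state. These remedies change the update rule, so they do not show what the scheduling freedom already present in HSFL can achieve.

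We therefore ask: *can HSFL reach a better convergence order than both FL and SL, solely through the choice of UEs, roles and learning rates?* Our contributions are as follows.

1) We assign a *dispersion index* to any round built from gradient steps and model averaging. Take a finite, symmetric set of rounds, each containing a branch of at least two steps. Its optimal non-convex complexity is $\Theta(\epsilon^{-3})$ if all indices have the same strict sign, and $\Theta(\epsilon^{-5/2})$ otherwise.

2) Our lower bounds hold for all sequences of selections and bounded learning rates. They cover the channel-based, norm-based and bandit selection rules of [1], and they supply a non-convex lower bound for sequential training. For a small learning-rate cap and a large enough Hessian Lipschitz constant, the coefficient of $\epsilon^{-3}$ is tight up to an absolute factor.

3) We compute the index of HSFL and obtain the threshold $\tau^*$. With two or three local steps, HSFL has a better order than both FL and SL for every $N\ge K\ge2$. With seven or more it never does.

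Throughout, gradients are exact, the UEs have equal weights, and Hessians are Lipschitz. The upper bounds require that any UE can be scheduled and that the whole model moves along the chain. Remark 1 shows that the gain disappears if only the BS-side layers do.

Several tools come from numerical integration. Mirrored composition goes back to Strang [15], and higher-order averages of Euler steps to Shu and Osher [16]. Our index is a trace of the Runge–Kutta algebraic stability matrix [17], grouped by UE. The $\epsilon^{-5/2}$ barrier is analogous to the order barrier for splitting with positive steps [18]. The potential in our lower bounds is modeled on the balancedness invariants of gradient flow [19].

Section II gives the model. Section III introduces the index, the schedule and its convergence analysis. Section IV establishes the limits of UE selection. Section V evaluates the formulas, and Section VI concludes.

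## II. SYSTEM MODEL AND PROBLEM FORMULATION

### A. Learning Model

The BS seeks to minimize $L=\frac1N\sum_{n=1}^NL_n$. A gradient step of UE $n$ with learning rate $\eta$ is $G_n(\omega)=\omega-\eta\nabla L_n(\omega)$.

Fix $2\le K\le N$ and the number $\tau$ of local steps. In round $t$, the BS chooses a learning rate, an ordered list of distinct UEs $u_1,\dots,u_K$, and a split count $S\in\{1,\dots,K\}$. With $\omega^{(0)}=\omega_t$, HSFL computes
$$
\omega^{(j)}=\begin{cases}G_{u_j}^{\tau}(\omega^{(j-1)}),&j\le S,\\ G_{u_j}^{\tau}(\omega_t),&j>S,\end{cases}
\qquad \omega_{t+1}=\frac1K\sum_{j=1}^K\omega^{(j)}. \tag{1}
$$
This is the recursion of [1, Eqs. (9)–(14)] for balanced data, with $\tau$ gradient steps per local update. FL always uses $S=1$. SL uses $S=K$ and sets $\omega_{t+1}=\omega^{(K)}$.

### B. General Architectures

A *round* is a probability distribution on finitely many words $(n_1,\dots,n_M)$ over $\{1,\dots,N\}$, with $\mathbb EM>0$. We call these words its *branches*. The round acts by
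$$
\Phi(\omega)=\mathbb E\big[G_{n_M}\circ\dots\circ G_{n_1}(\omega)\big]. \tag{2}
$$
The expectation is a weighted average computed by the BS, so $\Phi$ is deterministic.

An *architecture* is a nonempty finite set of rounds that is closed under relabeling the UEs. It is *multi-step* if $\Pr(M\ge2)>0$ in each round. FL, SL and HSFL are multi-step architectures when $\tau\ge2$.

### C. Problem Formulation

Fix a cap $\bar\eta>0$. A *schedule* is any sequence of rounds from the architecture, together with learning rates $\eta_t\in[0,\bar\eta]$. For non-convex losses we study
$$T_\epsilon=\min\{t:\|\nabla L(\omega_t)\|\le\epsilon\}.$$
For strongly convex losses we study $\|\omega_T-\omega^*\|$, where $\omega^*$ minimizes $L$.

The *optimal order* is $\Theta(f)$ if one schedule achieves $O(f)$ on all admissible losses, while some admissible losses force $\Omega(f)$ on all schedules. The architecture and problem constants stay fixed as $\epsilon\to0$ or $T\to\infty$.

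## III. THE DISPERSION INDEX AND MIRRORED SCHEDULING

### A. Dispersion Index

Let $a_1,\dots,a_N\in\mathbb R^{N-1}$ be unit vectors with $\langle a_k,a_n\rangle=-1/(N-1)$ for $k\ne n$. They sum to zero. For a round, define
$$
Y=\sum_{i=1}^Ma_{n_i},\qquad m=\mathbb EM,\qquad v=\mathbb E\|Y-\mathbb EY\|^2,\qquad \gamma=\frac{v-m}{m^2}. \tag{3}
$$
We call $\gamma$ its *dispersion index*. It compares how far the branches spread apart with how many steps they take, and relabeling does not change it.

Let $\Gamma$ be the distance from $0$ to the convex hull of the indices of an architecture. Thus $\Gamma=\min|\gamma|$ if all indices have the same strict sign, and $\Gamma=0$ otherwise.

**Proposition 1.** *The HSFL round with split count $S$ has index $\gamma_S=(\phi_S-1/\tau)/m_1$, where*
$$
\phi_S=\frac{N+m_1-(1+N/K)\,m_2/m_1}{N-1},\qquad m_i=\frac1K\Big(K-S+\sum_{j=1}^Sj^i\Big). \tag{4}
$$
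*The sequence $\phi_S$ is strictly decreasing, $\phi_K=1/\tau^*$, and $3<\tau^*\le6$. For $\tau\ge2$,*
$$
\Gamma_{\rm FL}=\frac{N(K-1)}{K(N-1)}-\frac1\tau>0,\qquad
\Gamma_{\rm SL}=\frac1{K\tau},\qquad
\Gamma_{\rm HSFL}=\frac2{K+1}\max\Big\{\frac1{\tau^*}-\frac1\tau,\,0\Big\}. \tag{5}
$$

*Proof.* See Appendix A.

### B. Mirrored Scheduling Algorithm

Fix a set $\Pi$ of permutations of the UEs such that, for any $k\neq n$ and a uniform $\pi\in\Pi$, the pair $(\pi k,\pi n)$ is uniform over ordered pairs of distinct UEs. The set of all permutations qualifies. If $N$ is a prime power, so do the $N(N-1)$ invertible affine maps of the field with $N$ elements.

> **Algorithm 1: Mirrored Scheduling**
>
> 1. If some round has $|\gamma|=\Gamma$, take that round with weight $1$. Otherwise take two rounds whose indices have opposite signs, each with weight $|\gamma|^{-1/2}$.
> 2. List the relabelings of the chosen rounds by every $\pi\in\Pi$. Append the same list in reverse order, obtaining $r_1,\dots,r_P$.
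> 3. Scale the corresponding weights $\lambda_1,\dots,\lambda_P$ to sum to $1$.
> 4. In period $k=0,1,\dots$, run $r_1,\dots,r_P$, using learning rate $h_k\lambda_j/m(r_j)$ for $r_j$.

The reversal applies to the list of rounds, and each round keeps its internal order. The schedule needs no feedback from the UEs, and it adds no stored vectors or transmissions to (1).

### C. Convergence Analysis

*1) Assumptions:* The constants $\ell,\rho,\zeta,\Delta,\mu$ are positive, and $B\ge0$.

**Assumption 1.** Each $L_n$ is twice differentiable, $\|\nabla^2L_n\|\le\ell$, and $\nabla^2L_n$ is $\rho$-Lipschitz.

**Assumption 2 (non-convex case).** We have $L(\omega_0)-\inf L\le\Delta$, and $\|\nabla L_n(\omega)\|\le\zeta+B\|\nabla L(\omega)\|$ for all $n$ and $\omega$.

**Assumption 3 (strongly convex case).** Each $L_n$ is $\mu$-strongly convex, and $\|\nabla L_n(\omega^*)\|\le\zeta$.

*2) Convergence Result:*

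**Theorem 1.** *Fix any architecture and any cap $\bar\eta$.*

*(a) Under Assumptions 1 and 2, for all sufficiently small $\epsilon$, Algorithm 1 with a suitable constant $h_k=h$ satisfies*
$$T_\epsilon\le \frac{6\,\Gamma\ell\zeta\Delta}{\epsilon^{3}}+\frac{C}{\epsilon^{5/2}}. \tag{6}$$

*(b) Under Assumptions 1 and 3, take $h_k=4/(\mu(k+k_0))$ with $k_0$ sufficiently large. For every positive multiple $T$ of $P$,*
$$\|\omega_T-\omega^*\|\le\frac{4\,\Gamma\ell\zeta}{\mu^2T}+\frac C{T^2}. \tag{7}$$

*Here $C$ depends only on the architecture, $\Pi$, $\bar\eta$, the constants in the assumptions and, in (b), $\|\omega_0-\omega^*\|$.*

*Proof.* See Appendix B.

Other horizons $T$ are handled by padding with zero learning rates.

## IV. LIMITS OF USER SELECTION

### A. Lower Bounds for All Schedules

Any adaptive or randomized selection rule produces some schedule on a given instance. The next theorem therefore applies to all such rules.

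**Theorem 2.** *Every architecture has a constant $\eta_0>0$ for which the following hold, with losses on $\mathbb R^N$ and a suitable initial point.*

*(a) Let $\ell'=\min\{\ell,\sqrt{\rho\zeta},\eta_0/\bar\eta\}$. For every sufficiently small $\epsilon$, there are losses satisfying Assumptions 1 and 2 on which every schedule has*
$$T_\epsilon\ge \frac{c_0\,\Gamma\ell'\zeta\Delta}{\epsilon^{3}}, \tag{8}$$
*where $c_0>0$ is an absolute constant. If the architecture is multi-step, there are also such losses on which every schedule has $T_\epsilon\ge c\,\epsilon^{-5/2}$.*

*(b) Suppose $\ell\ge7\mu$ and $\mu\bar\eta\le\eta_0$. There are quadratic losses satisfying Assumptions 1 and 3 on which, for every schedule and every $T\ge1$,*
$$\|\omega_T-\omega^*\|\ge\frac\zeta\mu\cdot\frac{\Gamma}{4\Gamma+784\,T}. \tag{9}$$
*If the architecture is multi-step, there are also losses satisfying these assumptions on which every schedule has $\|\omega_T-\omega^*\|\ge c/T^2$ for all $T\ge1$.*

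*The constants $c>0$ do not depend on $\epsilon$, $T$ or the schedule.*

*Proof.* See Appendix C.

If $\rho\zeta\ge\ell^2$ and $\bar\eta\le\eta_0/\ell$, then $\ell'=\ell$. The $\epsilon^{-3}$ terms of (6) and (8) then agree up to an absolute factor, including their dependence on the architecture. The conditions of part (b) hold, for example, when $\bar\eta=1/\ell$ and $\ell/\mu$ is large enough.

### B. The Threshold for HSFL

**Theorem 3.** *Let $2\le K\le N$ and $\tau\ge2$. The optimal orders are as follows. The non-convex column uses Assumptions 1 and 2. The strongly convex column uses Assumptions 1 and 3 and the conditions of Theorem 2(b).*

| Architecture | Non-convex: rounds | Strongly convex: distance |
|---|---|---|
| FL | $\Theta(\epsilon^{-3})$ | $\Theta(T^{-1})$ |
| SL | $\Theta(\epsilon^{-3})$ | $\Theta(T^{-1})$ |
| HSFL with $\tau\le\tau^*$ | $\Theta(\epsilon^{-5/2})$ | $\Theta(T^{-2})$ |
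| HSFL with $\tau>\tau^*$ | $\Theta(\epsilon^{-3})$ | $\Theta(T^{-1})$ |

*Proof.* All these architectures are multi-step. By (5), $\Gamma=0$ exactly in the third row. Apply Theorems 1 and 2. ∎

*Remark 1.* The text of [1] describes the UE-side layers as training in parallel, with only the BS-side layers following the chain. For that variant, put a hard instance for FL on the UE-side parameters. Add a separate term for the BS-side parameters, equal to $0$ in the non-convex case and to $\frac\mu2\|\cdot\|^2$ in the strongly convex case. The UE-side parameters then run FL for every $S$, so the FL lower bounds apply. The improved order thus requires relaying the UE-side layers, as SL does.

*Remark 2.* If $\tau=1$ and $K<N$, then $\phi_S\le\phi_1<1$, so all indices are negative and $\Gamma>0$. Under partial participation, a second local step therefore improves the optimal order of HSFL. If $\tau=1$ and $K=N$, the FL round is plain gradient descent.

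*Remark 3.* The threshold belongs to rule (1) with exactly $K$ UEs. A round with a single UE has $v=0$ and a negative index. Allowing such rounds gives $\Gamma=0$ for every $\tau\ge2$.

## V. NUMERICAL RESULTS

This section evaluates the formulas above. No training experiments were run.

Table I uses the network size $N=100$, $K=10$ of [1], for which $\tau^*=66/19\approx3.47$.

**Table I. Dispersion indices for $N=100$, $K=10$**

| $\tau$ | FL | HSFL, $S=5$ | HSFL, $S=10$ | SL |
|---|---|---|---|---|
| 2 | 0.409 | 0.098 | −0.039 | −0.050 |
| 3 | 0.576 | 0.182 | −0.008 | −0.033 |
| 5 | 0.709 | 0.248 | 0.016 | −0.020 |

For $\tau=5$, the HSFL indices are positive and decrease with $S$. In absolute value, the index at $S=5$ lies between those of SL and FL, which is consistent with the ranking reported in [1]. For $\tau=2$ or $3$, the indices change sign and the order improves.

When $N=K\to\infty$ and $S/K\to x$, formula (4) gives $\phi_S\to1-\frac43x+\frac12x^2$. The sign changes at $x=\frac43-\sqrt{2/\tau-2/9}$. For $\tau=2,\dots,6$, these split fractions are about $0.45$, $0.67$, $0.81$, $0.91$ and $1$.

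The smallest example is $N=K=\tau=2$. The FL round has $(m,v)=(2,4)$ and the chain round has $(m,v)=(3,1)$. Algorithm 1 uses one learning rate in each period of eight rounds: chain $(1,2)$, FL, FL, chain $(2,1)$, followed by the same four rounds in reverse order.

## VI. CONCLUSION

Under the stated assumptions and with $\tau\ge2$, HSFL has a better optimal order than both FL and SL exactly when $\tau\le\tau^*$. A periodic schedule attains the optimal order on both sides of the threshold, and no selection rule improves it. The results are asymptotic, and our lower-order constants depend on the period of the schedule. Their optimal dependence on $N$, and the effects of gradient noise and channel outages, remain open.

## APPENDIX A: PROOF OF PROPOSITION 1

For real numbers $p_n$,
$$\Big\|\sum_n p_na_n\Big\|^2=\frac{N\sum_n p_n^2-(\sum_n p_n)^2}{N-1}. \tag{10}$$
The $K$ branches of (1) contain $1,2,\dots,S,1,\dots,1$ distinct UEs, each taking $\tau$ steps. Hence $m=\tau m_1$, and (10) gives $\mathbb E\|Y\|^2=\tau^2(Nm_1-m_2)/(N-1)$.

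The probabilities that the selected UEs occur in a uniform branch are $S/K,\dots,1/K,1/K,\dots,1/K$. Their sum is $m_1$ and the sum of their squares is $m_2/K$. By (10),
$$\|\mathbb EY\|^2=\tau^2\,\frac{Nm_2/K-m_1^2}{N-1}.$$
Subtracting gives $v=\tau^2m_1\phi_S$, which proves the formula for $\gamma_S$.

Next, $r=m_2/m_1$ is a weighted mean of $(2S+1)/3$ and $1$, so $r\le(2S+1)/3$. Passing from $S$ to $S+1\le K$ increases $m_1$ by $S/K$ and $m_2$ by $S(S+2)/K$. The new value $m_1'$ is at most $1+S/2$. Therefore $r$ increases by
$$\frac SK\cdot\frac{S+2-r}{m_1'}\ge\frac SK\cdot\frac{2(S+5)}{3(S+2)}>\frac S{2K}.$$
Since $1+N/K\ge2$, it follows that $\phi_{S+1}<\phi_S$.

At $S=1$ we have $m_1=r=1$. At $S=K$ we have $m_1=(K+1)/2$ and $r=(2K+1)/3$. Substitution gives
$$\phi_1=\frac{N(K-1)}{K(N-1)}>\frac12,\qquad \phi_K=\frac{(K-1)(2N-K)}{6K(N-1)}=\frac1{\tau^*}.$$
The inequalities $\tau^*\le6$ and $\tau^*>3$ reduce to $(K-2)(N-K)\ge0$ and $K^2-3K+2N>0$.

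For $\tau\ge2$ we have $\gamma_1>0$, so $\Gamma_{\rm HSFL}=0$ exactly when $\phi_K\le1/\tau$. Otherwise the smallest index is $\gamma_K$, because $\phi_S$ decreases and $m_1$ increases. Finally, SL has one branch, so $v=0$ and $m=K\tau$. This proves (5). ∎

## APPENDIX B: PROOF OF THEOREM 1

Write $g_n=\nabla L_n(\omega)$, $H_n=\nabla^2L_n(\omega)$, $g=\nabla L(\omega)$ and $\xi=\max_n\|g_n\|$. Assumption 3 implies $\xi\le\zeta+(\ell/\mu)\|g\|$, so we may use $\xi\le\zeta+B\|g\|$ in both cases. Implied constants are uniform in $\omega$, in $h\in(0,1]$ and over admissible losses.

We say that a family of maps $\Psi_h$ has *coefficients* $(b,Q)$ if
$$
\Psi_h(\omega)=\omega-h\sum_nb_ng_n+h^2\sum_{k,n}Q_{kn}H_kg_n+R, \tag{11}
$$
where both $\|R\|=O(h^2\xi)$ and $\|R\|=O(h^3(\xi+\xi^2))$.

**Lemma 1.** *Averaging maps averages their coefficients. A map with coefficients $(b,Q)$ followed by one with coefficients $(b',Q')$ has coefficients $(b+b',\,Q+Q'+b'b^{\mathsf T})$.*

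*Proof.* The first claim is immediate. For the second, let $\omega'=\Psi_h(\omega)$. Then
$$\omega'-\omega=-h\sum_nb_ng_n+O(h^2\xi)=O(h\xi).$$
By Assumption 1, the gradients $g_k'$ and Hessians $H_k'$ at $\omega'$ satisfy $g_k'=g_k+O(h\xi)$ and
$$
g_k'=g_k-h\sum_nb_nH_kg_n+O(h^2(\xi+\xi^2)),\qquad H_k'g_n'=H_kg_n+O(h(\xi+\xi^2)).
$$
Substitute these into the expansion of the second map at $\omega'$. The two displayed estimates give the stated coefficients and the third-order remainder bound. The estimate $g_k'=g_k+O(h\xi)$ gives the bound $O(h^2\xi)$, since all second-order terms are themselves $O(h^2\xi)$. ∎

**Lemma 2.** *One period of Algorithm 1 with $h_k=h$ maps $\omega$ to $\omega-h(g+e)$, where*
$$\|e\|\le\frac{\Gamma\ell\zeta}{2P}\,h+C_1\big(h\|g\|+h^2\big). \tag{12}$$

*Proof.* Consider a round with learning rate $h$. Let the vector $x\in\mathbb R^N$ count the steps of each UE in a branch. A single step has $Q=0$. By Lemma 1, the branch has $b=x$, and $Q_{kn}$ counts the pairs $i<j$ with $n_i=n$ and $n_j=k$. Thus $Q+Q^{\mathsf T}=xx^{\mathsf T}-\operatorname{diag}x$.

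For the whole round, $b=\mathbb Ex$. The matrix $D=Q-\frac12bb^{\mathsf T}$ then satisfies
$$D+D^{\mathsf T}=\operatorname{Cov}(x)-\operatorname{diag}b.$$
Let $W$ be the Gram matrix of the $a_n$, which has unit diagonal and satisfies $W\mathbf 1=0$. Then
$$\operatorname{tr}(WD)=\tfrac12(v-m)=\tfrac12\gamma m^2. \tag{13}$$
Changing the learning rate to $\theta h$ multiplies $b$ by $\theta$ and $D$ by $\theta^2$.

Let $(b_j,D_j)$ belong to round $r_j$ with its actual learning rate. By Lemma 1, the period has
$$
b=\sum_jb_j,\qquad D=\sum_jD_j+\frac12\sum_{i<j}\big(b_jb_i^{\mathsf T}-b_ib_j^{\mathsf T}\big).
$$
Because $b_j=b_{P+1-j}$, the substitution $(i,j)\mapsto(P+1-j,P+1-i)$ negates the last sum. That sum is therefore zero.

By the choice of $\Pi$ and the normalization of the weights, $b=\mathbf 1/N$. Also, $D$ has constant diagonal and constant off-diagonal entries. Hence $Q=(\kappa/N)I+\kappa'\mathbf 1\mathbf 1^{\mathsf T}$ for some scalars $\kappa,\kappa'$. By (13),
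$$\kappa=\operatorname{tr}(WQ)=\operatorname{tr}(WD)=\frac12\sum_j\lambda_j^2\,\gamma(r_j).$$
In either case of Step 1, $|\kappa|=\Gamma/(2P)$.

The coefficient of $h^2$ in (11) is thus
$$\frac\kappa N\sum_nH_ng_n+\kappa'N^2\,\nabla^2L(\omega)\,g,$$
whose norm is at most $\Gamma\ell\zeta/(2P)+O(\|g\|)$. Finally, $R=O(h^3)$ when $\|g\|\le1$, and $R=O(h^2\|g\|)$ when $\|g\|>1$. ∎

*Proof of (a).* Take
$$h=\min\Big\{\frac{P\epsilon}{2\Gamma\ell\zeta},\ \sqrt{\frac{\epsilon}{8C_1}}\Big\},$$
omitting the first entry if $\Gamma=0$. For small $\epsilon$, the cap is respected and $h\le\min\{1,1/\ell,1/(8C_1)\}$. While $\|g\|>\epsilon$, (12) gives $\|e\|\le\|g\|/2$. By smoothness, the period lowers $L$ by at least
$$\tfrac h2\big(\|g\|^2-\|e\|^2\big)\ge\tfrac38h\epsilon^2.$$
Hence $T_\epsilon\le8P\Delta/(3h\epsilon^2)$, which implies (6).

*Proof of (b).* Choose $k_0\ge3$ so that the cap is respected and $h_0\le\min\{1,1/\ell,\mu/(4C_1\ell)\}$. Put $d_k=\|\omega_{kP}-\omega^*\|$ and $j=k+k_0$. A gradient step of size $h_k$ on $L$ contracts by the factor $1-\mu h_k$. Together with (12), this gives
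$$d_{k+1}\le\Big(1-\frac3j\Big)d_k+\frac{A_1}{j^2}+\frac{A_2}{j^3},\qquad A_1=\frac{8\Gamma\ell\zeta}{P\mu^2},$$
where we enlarge the constant $A_2$ so that $A_2\ge k_0^2d_0$. Since $(j-1)/j^2\le1/(j+1)$ and $(j-2)/j^3\le1/(j+1)^2$, induction yields $d_k\le A_1/(2j)+A_2/j^2$. Setting $T=kP$ proves (7). ∎

## APPENDIX C: PROOF OF THEOREM 2

Bounds (8) and (9) are trivial when $\Gamma=0$. When proving them, let $s=\pm1$ be the common sign of the indices. When proving the two multi-step bounds, let $s=0$.

Write $\omega=(y,z)\in\mathbb R^{N-1}\times\mathbb R$. Each instance below has a convex set inside $\{\|y\|\le1\}$ that is preserved by all gradient steps with $\eta\le\eta_0$, and hence by all rounds. On a neighborhood of that set,
$$L_n(y,z)=V(z)+\tfrac12\alpha(z)\|y\|^2+q(z)\langle a_n,y\rangle. \tag{14}$$
On the set, $\nabla L_n$, $\alpha$, $q$ and $q'$ are bounded by absolute constants, $\alpha\ge0$, and $q\ge q_0$ for an absolute $q_0>0$.

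In this appendix, $O(\cdot)$ constants and $\eta_0$ depend only on the architecture. We decrease $\eta_0\le1$ finitely many times, and always keep $\eta_0\alpha\le1$.

### A. A Potential That Decreases Slowly

Define $U=z-\frac s2\|y\|^2$ and $f_n=-\langle\nabla U,\nabla L_n\rangle$. From (14),
$$f_n=-V'+\big(s\alpha-\tfrac12\alpha'\big)\|y\|^2+(sq-q')\langle a_n,y\rangle. \tag{15}$$
For a round starting at $\omega=(y,z)$, let $\omega^i=(y^i,z^i)$ be the point after $i$ steps of a branch.

**Lemma 3.** *Every round satisfies*
$$
U(\Phi(\omega))-U(\omega)=\eta\,\mathbb E\sum_{i=1}^Mf_{n_i}(\omega^{i-1})+\frac s2\Big[q(z)^2\gamma m^2\eta^2+O(\eta^2\|y\|+\eta^3)\Big]. \tag{16}
$$
*In a multi-step architecture, it also satisfies*
$$\mathbb E\sum_{i=1}^M\|y^{i-1}\|^2\ge c_1\eta^2, \tag{17}$$
*where $c_1>0$ depends only on the architecture.*

*Proof.* Since $U$ is quadratic, the following identities are exact:
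$$U(\omega^i)-U(\omega^{i-1})=\eta f_{n_i}(\omega^{i-1})-\tfrac s2\|y^i-y^{i-1}\|^2,$$
$$U(\mathbb E\omega^M)=\mathbb EU(\omega^M)+\tfrac s2\,\mathbb E\|y^M-\mathbb Ey^M\|^2.$$
All branch points are within $O(\eta)$ of $\omega$, so
$$y^i-y^{i-1}=-\eta q(z)a_{n_i}+O(\eta\|y\|+\eta^2).$$
Up to $O(\eta^2\|y\|+\eta^3)$, the expected sum of squared increments is therefore $\eta^2q(z)^2m$, and the variance of $y^M$ is $\eta^2q(z)^2v$. This proves (16).

On a branch with $M\ge2$, the relation $y^1=(1-\eta\alpha)y^0-\eta qa_{n_1}$ gives $\|y^0\|+\|y^1\|\ge\eta q_0$. Hence $\|y^0\|^2+\|y^1\|^2\ge\eta^2q_0^2/2$, which proves (17). ∎

**Lemma 4.** *Let $\Gamma>0$ and $s=\pm1$ be as above. Suppose that for some $u\ge0$, every step of every branch satisfies*
$$f_{n_i}(\omega^{i-1})\ge-u+\tfrac12\|y^{i-1}\|^2-O(\eta\|y\|+\eta^2).$$
*Then, for $\eta\le\eta_0$,*
$$U(\omega)-U(\Phi(\omega))\le\min\Big\{m\eta u,\ \frac{u^2}{q_0^2\Gamma}\Big\}. \tag{18}$$

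*Proof.* Insert the hypothesis into (16), keeping the term $\|y^{i-1}\|^2$ only for $i=1$. The change in $U$ is at least
$$-m\eta u+\tfrac12\Pr(M\ge1)\,\eta\|y\|^2+\tfrac12q_0^2\Gamma m^2\eta^2-O(\eta^2\|y\|+\eta^3).$$
By completing the square, the terms containing $\|y\|$ sum to at least $-O(\eta^3)$. For small $\eta_0$, the change is thus at least $-m\eta u+\frac14q_0^2\Gamma m^2\eta^2$. Dropping the last term gives the first bound in (18). Minimizing over $m\eta$ gives the second. ∎

### B. Non-Convex Losses

*1) Construction:* Fix a smooth $8$-periodic function $\psi$ with $|\psi|\le3$ and $\psi(z)=z$ on $[-2,2]$. Fix a smooth $\chi:[0,\infty)\to[0,1]$ equal to $1$ on $[0,2]$ and to $0$ on $[3,\infty)$. Given $E>0$ and a small $\delta>0$, put
$$q=e^{s\psi},\qquad \alpha=e^{15-4\psi},\qquad V(z)=E\log\big(1+e^{\delta z/E}\big),$$
$$L_n=V(z)+\chi(\|y\|^2)\Big[\tfrac12\alpha(z)\|y\|^2+q(z)\langle a_n,y\rangle\Big].$$
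For $\delta$ small enough in terms of $E$, the first three derivatives of $L_n$ are bounded by an absolute constant $\Lambda\ge1$.

Start at $\omega_0=0$. Then $L\ge0$ and $L(0)\le E$. Since $q\le\alpha$, gradient steps preserve $\{\|y\|\le1\}$. We take $q_0=e^{-3}$.

We have $0<V'<\delta$ everywhere, and $V'\ge\delta/4$ for $z\ge-E/\delta$. Consider a point with such a $z$ and with $\|y\|\le1$. If $\|y\|\ge\delta$, then $\|\nabla_yL\|=\alpha\|y\|\ge\delta$. Otherwise $\partial_zL\ge\delta/4-O(\delta^2)$. So for small $\delta$,
$$\|\nabla L(\omega_t)\|\ge\delta/8\quad\text{as long as }z_t\ge-E/\delta. \tag{19}$$

*2) Counting Rounds:* Choose $\eta_0$ so that every branch stays within distance $1/8$ of its starting point. A round then changes $U$ by at most $1/4$.

Suppose a round starts with $U\in I_k=[-8k-1,-8k+1]$ for an integer $k$. Since $|U-z|\le1/2$, all its branches lie in the strip $|z+8k|\le2$. There $q'=sq$ and $\alpha'=-4\alpha$, so (15) gives
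$$f_n=-V'+(s+2)\alpha\|y\|^2\ge-\delta+\|y\|^2.$$
Such a round lowers $U$ by at most $\sigma$, where $\sigma$ is as follows.

- If $s=\pm1$, Lemma 4 gives $\sigma=e^6\delta^2/\Gamma$.
- If $s=0$, then (16) and (17) bound the decrease by $m\eta\delta-c_1\eta^3$. Maximizing over $\eta$ gives $\sigma=O(\delta^{3/2})$.

Before $z_t<-E/\delta$ can hold, $U$ must cross at least $E/(9\delta)$ of the disjoint intervals $I_1,I_2,\dots$, provided $\delta$ is small. A round that enters $I_k$ from above lands within $1/4$ of its top. Each crossing therefore needs at least $1/\sigma$ rounds that start in $I_k$. By (19), the gradient norm stays at least $\delta/8$ for all
$$t<\frac{E}{9\delta\sigma}. \tag{20}$$

*3) Scaling:* Replace $L_n$ by $\frac{\zeta^2}{\Lambda\ell'}L_n(\ell'\omega/\zeta)$. Its first three derivatives are bounded by $\zeta$, $\ell'$ and $\ell'^2/\zeta\le\rho$. A learning rate $\eta\le\bar\eta$ corresponds to $\eta\ell'/\Lambda\le\eta_0$ in the original coordinates.

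Take $E=\Lambda\ell'\Delta/\zeta^2$ and $\delta=9\Lambda\epsilon/\zeta$. Assumptions 1 and 2 then hold, and the gradient bound in (19) becomes $9\epsilon/8$. Substituting the two values of $\sigma$ into (20) gives (8) and $T_\epsilon\ge c\,\epsilon^{-5/2}$. This proves (a).

### C. Strongly Convex Losses

We construct instances with $\mu=\zeta=1$. The general case follows by using $\frac{\zeta^2}{\mu}L_n(\mu\omega/\zeta)$. This multiplies distances by $\zeta/\mu$, and a learning rate $\eta$ corresponds to $\mu\eta\le\eta_0$ in the original coordinates.

We use the following fact. If $x_0>0$ and $A>0$, then
$$x_{t+1}\ge x_t\max\{\tfrac12,\,1-Ax_t\}\ \text{ for all }t\quad\Longrightarrow\quad \frac1{x_T}\le\frac1{x_0}+2AT. \tag{21}$$
Indeed, in each of the cases $Ax_t\le1/2$ and $Ax_t>1/2$, the hypothesis gives $1/x_{t+1}\le1/x_t+2A$.

*1) The Case $s=\pm1$:* Let $\beta=4-2s$ and
$$L_n=\|y\|^2+\tfrac\beta2z^2+(1+sz)\langle a_n,y\rangle.$$
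The Hessian eigenvalues lie in $[1,7]$. Also, $\omega^*=0$ and $\|\nabla L_n(0)\|=1$. For $\eta\le1/7$, the set $\{\|y\|\le1,\ |z|\le1/2\}$ is invariant, because one step gives
$$\|y^1\|\le1-2\eta+\tfrac32\eta\le1,\qquad |z^1|\le\tfrac12(1-\eta\beta)+\eta\le\tfrac12.$$
We take $q_0=1/2$ and start at $(0,1/2)$.

Put $\beta_n=\beta-\langle a_n,y\rangle$. It lies in $[1,3]$ for $s=1$ and in $[5,7]$ for $s=-1$. By (15),
$$f_n=-\beta_nU+s\big(2-\tfrac12\beta_n\big)\|y\|^2\ge-7\max\{U,0\}+\tfrac12\|y\|^2.$$
Along a branch, the one-step identity in the proof of Lemma 3 gives
$$U(\omega^i)=(1-\eta\beta_{n_i})\,U(\omega^{i-1})+O(\eta\|y\|+\eta^2),$$
with $\beta_{n_i}$ evaluated at $\omega^{i-1}$. If $U(\omega)>0$, it follows that $\max\{U(\omega^i),0\}\le U(\omega)+O(\eta\|y\|+\eta^2)$. So Lemma 4 applies with $u=7U(\omega)$.

Choose $\eta_0$ so that $14m\eta_0\le1$ for every round. By induction, $x_t=U(\omega_t)$ stays positive and satisfies the hypothesis of (21) with $A=196/\Gamma$. Since $x_0=1/2$ and $U\le2\|\omega\|$ on the invariant set, (9) follows.

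*2) The Case $s=0$:* With $\chi$ as above, let
$$L_n=\|\omega\|^2+\langle a_n,y\rangle-\theta\,\chi(\|\omega\|^2)\,z\|y\|^2.$$
Choose $\theta\in(0,1]$ so small that the Hessian eigenvalues lie in $[1,3]$ and the scaled Hessians are $\rho$-Lipschitz. Again $\omega^*=0$ and $\|\nabla L_n(0)\|=1$.

On $\{\|y\|\le1,\ 0\le z\le1/2\}$, a step is
$$y^1=\big(1-\eta(2-2\theta z)\big)y-\eta a_n,\qquad z^1=(1-2\eta)z+\eta\theta\|y\|^2.$$
This set is therefore invariant for $\eta\le1/2$. Start at $(0,1/2)$, and choose $\eta_0$ so that $4M\eta_0\le1$ on every branch. Then $(1-2\eta)^M\ge1-2M\eta\ge1/2$, and (17) gives
$$z_{t+1}\ge(1-2m\eta_t)z_t+\tfrac12\theta c_1\eta_t^3.$$
The right side is at least $z_t/2$. Minimizing over $\eta_t$ shows that it is also at least $z_t-Az_t^{3/2}$, for a constant $A$ independent of the schedule. Hence $x_t=\sqrt{z_t}$ satisfies the hypothesis of (21), and
$$\|\omega_T-\omega^*\|\ge z_T\ge(\sqrt2+2AT)^{-2}.$$
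This proves (b). ∎
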